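# A Universal Functional Mechanism: One Private Release for All Regression Losses, with Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The functional mechanism of Zhang et al. enforces $\epsilon$-differential privacy by releasing a noisy version of a regression objective. It must be told the loss in advance, its noise grows quickly with the dimension, and its convergence theorem fails once a non-polynomial loss is truncated. We propose a mechanism that removes all three restrictions. Given $n$ tuples in the $d$-dimensional unit ball, it releases one synthetic database, without knowing the loss. For every locally Lipschitz loss $\ell$ and every radius $R$ simultaneously, the resulting objective has uniform error $(d/\epsilon n)^{\theta_\ell(R)-o(1)}$ on parameters of norm at most $R$, with constants independent of $d$. The exponent $\theta_\ell(R)\in[1/2,1]$ is determined by Schatten norms of the kernel $\ell(R\langle x,w\rangle)$. We prove that, for all but countably many $R$, no mechanism attains a larger exponent, even one designed for that loss and radius. The results are information-theoretic: the mechanism is not computationally efficient.

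## 1. INTRODUCTION

A data curator rarely knows which analyses will be run on a private release. In regression, one analyst may want a logistic model, another a support vector machine, and a third may want to compare many constraints and penalties. Under $\epsilon$-differential privacy [13], each new fit consumes more of the privacy budget. It is therefore attractive to publish the *objective function* itself, after which any number of fits is free.

This is the approach of the *functional mechanism* of Zhang, Zhang, Xiao, Yang and Winslett [23]. They add Laplace noise to the polynomial coefficients of the objective, and prove that the result is private and converges to the true objective (their Theorems 1 and 2). No rate is given. For linear regression, each of about $d^2$ coefficients receives noise of scale $2(d+1)^2/\epsilon$. For logistic regression, the loss is truncated at degree two, and convergence is lost. Later work settles quadratic objectives [12] and treats general losses in fixed dimension [10, 11]. To our knowledge, the optimal accuracy for a general loss was not known when $d$ grows with $n$.

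We determine this accuracy at the level of exponents. Put $M=\epsilon n/d$. Our results are as follows.

- **One release serves all losses** (Theorem 1). A single synthetic database approximates the objective of every locally Lipschitz loss $\ell$, on every ball of radius $R$, to within $C\,M^{-\theta_\ell(R)+\eta}$. Here $\eta>0$ is arbitrary and $C$ depends only on $\ell,R,\eta$. The analyst may choose the loss after seeing the release.
- **The dimension enters only through $\epsilon n/d$.** Thus the number of tuples needed for any given accuracy is linear in $d$. This rests on a new covering bound (Theorem 2), which is our main technical contribution.
- **The exponent is optimal** (Theorem 3). Outside a countable set of radii, it cannot be improved by a mechanism that knows $\ell$ and $R$. This holds as soon as $d\ge M^\gamma$, for any fixed $\gamma>0$.

The exponent equals $1$ for the squared and exponential losses. It exceeds $1/2$ for every real-analytic loss, and it equals $1/2$ for the hinge and Huber losses once the radius passes their breakpoints.

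Section 2 discusses earlier work, and Section 3 defines the problem and the exponent. Section 4 presents the mechanism. Section 5 proves the covering bound on which it relies, and Section 6 proves the lower bound. Section 7 evaluates the exponent for common losses, and Section 8 lists open questions.

## 2. RELATED WORK

Objective perturbation [6] and the algorithms of Bassily et al. [2] release one fitted model. For convex Lipschitz losses on a ball, the optimal excess empirical risk of one fit is of order $d/(\epsilon n)$ [2]. We do not improve that rate; we release the whole objective. Ullman [22] answers many convex minimization queries under $(\epsilon,\delta)$-privacy.

The values of an objective are linear queries, so general query release applies. The method of Blum et al. [4] gives error $\tilde O((d/\epsilon n)^{1/3})$. Fitzsimons [15] recently proved the conjectured rate $\sqrt{\log T\log Q/(\epsilon n)}$ for $Q$ queries on a universe of size $T$ under pure privacy; see also Zou [24], and Nikolov [20] and Chen et al. [7] for mean squared error. After discretizing the ball, this gives $\tilde O(d/\sqrt{\epsilon n})$. Our bound has a better dependence on $d$ for every loss, and a better exponent of $n$ for every real-analytic loss.

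Sharper results exist in two special cases. For quadratic objectives, d'Orsi, Novikov and McKelvie [12] give the optimal spectral error $\Theta(d/\epsilon n)$. They prove the same lower bound for higher moment tensors in the injective norm, and leave a matching algorithm open. Theorem 1, applied to $\ell(t)=t^q$, matches that lower bound up to a factor $M^\eta$. In fixed dimension, the Bernstein mechanism [1] releases smooth functions, and Ding, He and Zhu [10, 11] obtain near-minimax $(\epsilon,\delta)$-private rates for smooth queries and ReLU networks. Their constants depend on $d$, as do those in the entropy bounds of Siegel and Xu [21].

Several ingredients of our proofs come from elsewhere. Private release from covers at several scales appears in [3, 4], and Algorithm 1 is an elementary scheme of this kind built on the exponential mechanism [19]. Lemma 3 uses a determinant estimate from the theory of greedy reduced bases [9]. Lemma 4 follows the idea of boosting for queries [14]. The sampling bound for Lipschitz losses in Theorem 2 is a weak form of Boedihardjo's bound on max-sliced Wasserstein distances [5]. Lemma 6 combines the packing method of Hardt and Talwar [16] with the device of appending a free vector to each tuple [12, 20]. The nonsmooth case of Theorem 3 is in the spirit of the results on operating functions in [17]. The differential inequality in Section 7 is modeled on entanglement rate bounds [8].

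## 3. PRELIMINARIES

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. A database is a sequence $D=(x_1,\dots,x_n)\in B^n$. A *loss* is a locally Lipschitz function $\ell:\mathbb R\to\mathbb R$, and its averaged objective is
$$f_D(\omega)=\frac1n\sum_{i=1}^n\ell(\langle x_i,\omega\rangle).$$
Labels are absorbed into the tuples. The logistic cost of $(x,y)$ with $y\in\{0,1\}$ is $\ell(\langle(1-2y)x,\omega\rangle)$ for $\ell(t)=\ln(1+e^t)$, and other classification losses are handled in the same way. For a cost $\ell(y-\langle x,\omega\rangle)$ with $|y|\le1$, our upper bound applies to the tuple $(x,y)/\sqrt2$ and the parameter $\sqrt2(-\omega,1)$.

To study the ball $|\omega|\le R$, we write $\omega=Rw$ with $w\in B$, and call $\varphi(t)=\ell(Rt)$, $t\in[-1,1]$, the *link*. Throughout, $0<\epsilon\le1$ and $M=\epsilon n/d\ge1$. Constants $c,C$ never depend on $n$, $d$ or $\epsilon$.

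**DEFINITION 1** ($\epsilon$-DIFFERENTIAL PRIVACY [13]). *An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$ for all events $S$ and all $D,D'\in B^n$ that differ in one tuple.*

A *configuration* is a pair $(\mu,\nu)$ of finitely supported probability measures on the unit ball of some $\mathbb R^m$. For $\psi:[-1,1]\to\mathbb C$, it defines the matrix
$$T_\psi=\Big(\sqrt{\mu(x)}\;\psi(\langle x,w\rangle)\,\sqrt{\nu(w)}\Big)_{x,w}.$$
We denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$, and the Schatten norm by $\|T\|_p=(\sum_j\sigma_j^p)^{1/p}$. Let $[\psi]_p$ be the supremum of $\|T_\psi\|_p$ over all configurations in all dimensions. It is nonincreasing in $p$, and $[\psi]_2\le\sup|\psi|$.

**DEFINITION 2** (EXPONENT OF A LOSS). *If $\varphi=\ell(R\,\cdot)$ is $C^\infty$ on $[-1,1]$, let*
$$\theta_\ell(R)=\sup\big\{1/p:\ 1\le p\le2,\ \ [\varphi^{(q)}]_p<\infty\text{ for all }q\ge0\big\}.$$
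*Otherwise let $\theta_\ell(R)=1/2$.*

**LEMMA 1.** *For $p\ge1$ and $0\le a\le1$, we have $[\psi(a\,\cdot)]_p\le[\psi]_p$ and $[t\psi(t)]_p\le[\psi]_p$. If $\psi$ is $C^1$, then $[\psi]_p\le|\psi(0)|+[\psi']_p$.*

PROOF. For the first bound, scale the points of $\mu$ by $a$. For the second, $T_{t\psi}=\sum_jX_jT_\psi W_j$, where $X_j$ and $W_j$ are the diagonal matrices of $j$-th coordinates. Up to signs of rows and columns, the $j$-th term is $(\mathbb E_\mu x_j^2\;\mathbb E_\nu w_j^2)^{1/2}$ times the matrix $T_\psi$ of a reweighted configuration. These factors sum to at most $1$. The third bound follows from $\psi(t)=\psi(0)+t\int_0^1\psi'(at)\,da$. □

Hence $\theta_\ell$ is nonincreasing. It agrees with its left limit $\theta_\ell(R-)$ at all but countably many $R$.

We use symmetrization, the fact that $B$ has a $(1/k)$-net of size at most $(3k)^d$, and two inequalities from [18].

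- *Contraction.* If $\psi$ is $\Lambda$-Lipschitz, $x_i\in B$, $a_i\in\mathbb R$, and $\xi_i$ are independent random signs, then
$$\mathbb E\sup_{u\in B}\Big|\sum_i\xi_ia_i\psi(\langle x_i,u\rangle)\Big|\le(|\psi(0)|+2\Lambda)\Big(\sum_ia_i^2\Big)^{1/2}.\tag{1}$$
- *Dual Sudakov inequality.* Let $N$ be a seminorm on a Euclidean space and $g$ a standard Gaussian vector. The Euclidean ball of radius $r$ splits into at most $\exp\big(C(r\,\mathbb EN(g)/t)^2\big)$ cells of $N$-diameter at most $t$.

## 4. UNIVERSAL FUNCTIONAL MECHANISM

Section 4.1 describes the mechanism, and Section 4.2 derives its guarantees.

### 4.1 Successive Approximation of the Objective

Let $K$ be the set of finitely supported signed measures on $B$ with total variation at most $1$. A database gives the element $\lambda_D=\frac1n\sum_i\delta_{x_i}$ of $K$. A class $\mathcal L$ of links gives the seminorm
$$\|\lambda\|_{\mathcal L}=\sup_{\varphi\in\mathcal L}\ \sup_{w\in B}\Big|\int\varphi(\langle x,w\rangle)\,d\lambda(x)\Big|.$$
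Let $e_{\mathcal L}(b)$ be the infimum of the radii at which $K$ can be covered by at most $e^b$ balls of this seminorm, centered in $K$.

We use countably many classes.

- $\mathcal L_{\rm Lip}$ consists of the $1$-Lipschitz links bounded by $1$.
- For rational $p\in[1,2]$ and even $L\ge2$, $\mathcal L_{p,L}$ consists of the $C^L$ links with $\sup|\varphi^{(q)}|\le1$ for $q\le L$ and $[\varphi^{(q)}]_p\le1$ for $q<L$.

Enumerate them as $\mathcal L_1,\mathcal L_2,\dots$, and write $\|\cdot\|_i$ and $e_i$ accordingly.

For each class, Algorithm 1 builds an estimate of $\lambda_D$ in stages. The residual is kept as the sum of a measure of small total variation and a measure of small seminorm. Each stage halves the total variation of the first part. When $M$ is below a large absolute constant $M_0$, the algorithm simply returns $n$ zero vectors.

---
**Algorithm 1** Universal Functional Mechanism (Database $D$, privacy budget $\epsilon$)

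1. Set $I=\lceil\ln M\rceil$, $J=\lfloor\log_2(M/\ln^4M)\rfloor$, $\epsilon_0=\epsilon/(IJ)$, $t_j=2^{-j}$ and $b_j=\epsilon_0nt_j/16$.
2. For $i=1,\dots,I$, start from $g_0=0$ and $r_0=0$, and do the following for $j=0,\dots,J-1$.
   - Set $r_{j+1}=r_j+t_j\,(e_i(b_j)+1/M)$.
   - Fix a net $\mathcal N\subset t_jK$ of $t_jK$ in $\|\cdot\|_i$, with radius $r_{j+1}-r_j$ and size at most $e^{b_j}$.
   - For $g\in\mathcal N$, let $s(g)$ be the infimum of those $t\ge0$ for which $\|\lambda_D-g_j-g-\kappa\|_i\le r_{j+1}$ for some $\kappa\in tK$.
   - Draw $g\in\mathcal N$ with probability proportional to $\exp(-\epsilon_0n\,s(g)/4)$, and set $g_{j+1}=g_j+g$.

   Record $\hat\lambda_i=g_J$ and $\alpha_i=r_J+t_J$.
3. Return $\tilde D\in B^n$ minimizing $\max_{i\le I}\|\lambda_{\tilde D}-\hat\lambda_i\|_i/\alpha_i$.

---

The minimum in Step 3 exists by compactness, since all the links are $1$-Lipschitz.

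**LEMMA 2.** *Algorithm 1 is $\epsilon$-differentially private. If $M\ge M_0$, then with probability at least $1-1/M$ we have $\|\lambda_{\tilde D}-\lambda_D\|_i\le2\alpha_i$ for all $i\le I$.*

PROOF. Replacing a tuple changes $\lambda_D$ by an element of $(2/n)K$. As $K$ is convex and symmetric, each score changes by at most $2/n$. Each of the $IJ$ draws is therefore an $\epsilon_0$-private exponential mechanism [19]. Step 3 does not access $D$, so privacy follows by composition.

Fix $i$, and suppose that $\lambda_D-g_j$ lies within distance $r_j$ of $t_jK$, as it does for $j=0$. Then some $g\in\mathcal N$ has score zero. Hence the drawn element has score at least $t_{j+1}$ with probability at most
$$e^{b_j}\exp(-\epsilon_0nt_j/8)=e^{-b_j}.$$
Otherwise the supposition holds for $j+1$.

For large $M$ we have $b_j\ge\ln^4M/(16IJ)\ge2\ln M$. So all stages succeed except with probability $IJ/M^2\le1/M$. In that case $\|\lambda_D-\hat\lambda_i\|_i\le\alpha_i$ for all $i\le I$, because elements of $K$ have seminorm at most $1$. The database $D$ is a candidate in Step 3, and the triangle inequality gives the claim. □

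### 4.2 Accuracy for All Losses

**THEOREM 1.** *Algorithm 1 is $\epsilon$-differentially private. There are constants $C(\ell,R,\eta)$ such that, for all $n,d,\epsilon$ and $D$, the following holds with probability at least $1-1/M$, simultaneously for all losses $\ell$, all $R>0$ and all $\eta>0$:*
$$\sup_{|\omega|\le R}\big|f_{\tilde D}(\omega)-f_D(\omega)\big|\le C(\ell,R,\eta)\Big(\frac d{\epsilon n}\Big)^{\theta_\ell(R)-\eta}.$$

PROOF. Theorem 2 in Section 5 gives $e_{\mathcal L}(b)\le C(d/b)^\vartheta$ for all $b>0$. Here $\vartheta$ is any positive number below $1/2$ for $\mathcal L_{\rm Lip}$, and any positive number below $(L-1)/(pL+5)$ for $\mathcal L_{p,L}$.

By Definition 2, a positive multiple of $\ell(R\,\cdot)$ therefore lies in a class $\mathcal L_i$ that admits some $\vartheta\in(\theta_\ell(R)-\eta,\,1)$. The index $i$ depends only on $\ell,R,\eta$. If $M<M_0$ or $I<i$, then $M$ is bounded in terms of $i$, and the claim holds with a large enough constant. Otherwise,
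$$t_j\,e_i(b_j)\le C\,t_j^{1-\vartheta}\,(16IJ/M)^\vartheta\quad\text{and}\quad t_J\le2\ln^4M/M.$$
Thus $\alpha_i\le CM^{-\vartheta}\ln^4M$, and Lemma 2 completes the proof. □

The released objective is a genuine regression objective, so it is convex whenever $\ell$ is. The repairs by regularization and spectral trimming in [23] are not needed. We also obtain a quantitative form of the convergence theorem of [23], with no truncation bias.

**COROLLARY 1.** *Suppose that the tuples are i.i.d., and let $f(\omega)=\mathbb E\,\ell(\langle x,\omega\rangle)$.*

1. *A minimizer $\bar\omega$ of $f_{\tilde D}$ over a nonempty closed set $\Omega\subset RB$ satisfies $\mathbb Ef(\bar\omega)-\min_\Omega f\le C\big(M^{-\theta_\ell(R)+\eta}+n^{-1/2}\big)$.*
2. *Fix $d$ and $\epsilon$. If $\ell$ is convex and $f$ has a unique minimizer $\omega^*$ on $\mathbb R^d$, then the unconstrained minimizers of $f_{\tilde D}$ exist with probability tending to $1$, and converge to $\omega^*$ in probability.*

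PROOF. Symmetrization and (1) give $\mathbb E\sup_{RB}|f_D-f|\le C/\sqrt n$. With Theorem 1, this proves the first part; the exceptional event contributes $O(1/M)$. For the second part, fix any sphere around $\omega^*$. With probability tending to $1$, $f_{\tilde D}$ exceeds $f_{\tilde D}(\omega^*)$ on the whole sphere. By convexity, its minimizers then exist and lie inside the sphere. □

## 5. LOCAL POLYNOMIAL APPROXIMATION OF OBJECTIVE FUNCTIONS

We now bound the covering numbers of $K$. Rather than expanding the objective at the origin, we expand it at a set of *anchors*, and use the nearest anchor for each parameter. The logarithm of the number of anchors does not depend on $d$. Section 5.1 covers one term of the expansion, Section 5.2 chooses the anchors, and Section 5.3 treats whole classes of losses.

Every $\lambda\in K$ can be written as $\mathbb E_\pi[\varsigma\delta_x]$, where $\pi$ is a finitely supported distribution of a pair $(\varsigma,x)\in\{\pm1\}\times B$. We fix such a $\pi$ for each $\lambda$.

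### 5.1 Covering One Term

Let $\psi$ be real and $1$-Lipschitz, with $|\psi|\le1$ and $[\psi]_p\le1$ for some $p\in[1,2]$. For an integer $q\ge0$, define
$$F_\pi(v,u)=\mathbb E_\pi\big[\varsigma\,\psi(\langle x,v\rangle)\,\langle x,u\rangle^q\big],\qquad v,u\in B.$$

**LEMMA 3.** *Let $\nu$ be a finitely supported probability measure on $B$, and let $k\ge2$ be an integer. The family of all $F_\pi$ splits into at most $\exp(Cdk\ln k)$ cells of diameter at most $Ck^{-1/p}\ln k$ in the seminorm*
$$\|F\|_\nu=\mathbb E_{v\sim\nu}\sup_{u\in B}|F(v,u)|.$$
*The constant depends only on $q$.*

PROOF. Round each $x$ to a $(1/k)$-net $X$ of size at most $(3k)^d$. This changes $F_\pi$ by at most $C/k$, so we may assume $x\in X$. Put $a_x=\psi(\langle x,\cdot\rangle)\in L^2(\nu)$.

*A greedy basis.* Choose $x_j\in X$ to maximize the distance $\rho_j$ from $a_{x_j}$ to the span of $a_{x_1},\dots,a_{x_{j-1}}$. The $\rho_j$ are nonincreasing. Let $h_j$ be the resulting Gram–Schmidt vectors, with $h_j=0$ if $\rho_j=0$. If $\rho_j>0$, take $\mu$ uniform on $x_1,\dots,x_j$. The Gram determinant and the inequality of arithmetic and geometric means give
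$$\rho_j\le(\rho_1\cdots\rho_j)^{1/j}=\sqrt j\,\big(\sigma_1(T_\psi)\cdots\sigma_j(T_\psi)\big)^{1/j}\le j^{1/2-1/p}=:\tau_j.$$
Define $c(x)=(\langle a_x,h_j\rangle/\tau_j)_{j\le k}$ and $b(v)=(\tau_jh_j(v))_{j\le k}$. Then
$$a_x(v)=\langle c(x),b(v)\rangle+r_x(v),\qquad\|r_x\|_{L^2(\nu)}\le\tau_k.$$
On a dyadic block $m\le j<2m$, we have $\sum_j\langle a_x,h_j\rangle^2\le\tau_m^2$ and $\tau_j^2\ge\tau_m^2/2$. Consequently,
$$|c(x)|^2\le C\ln k,\qquad\mathbb E_\nu|b(v)|^2\le\sum_{j\le k}j^{1-2/p}\le Ck^{2-2/p}\ln k.\tag{2}$$

*Sampling.* Let $\hat\pi$ be the empirical distribution of $k$ independent draws from $\pi$. Then $F_\pi=F_{\hat\pi}+Az+E$, where
$$z=(\mathbb E_\pi-\mathbb E_{\hat\pi})\big[\varsigma\,c(x)\otimes x^{\otimes q}\big],\qquad(Az)(v,u)=\langle z,\,b(v)\otimes u^{\otimes q}\rangle,$$
$$E(v,u)=(\mathbb E_\pi-\mathbb E_{\hat\pi})\big[\varsigma\,r_x(v)\langle x,u\rangle^q\big].$$
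By (2), $\mathbb E|z|^2\le C\ln k/k$. For each $v$, symmetrization and (1) give
$$\mathbb E\sup_u|E(v,u)|\le Ck^{-1/2}\big(\mathbb E_\pi r_x(v)^2\big)^{1/2}.$$
Averaging over $v$ yields $\mathbb E\|E\|_\nu\le Ck^{-1/2}\tau_k=Ck^{-1/p}$. By Markov's inequality, some $\hat\pi$ satisfies both $|z|\le C\sqrt{\ln k/k}$ and $\|E\|_\nu\le Ck^{-1/p}$. There are at most $(2|X|)^k$ possibilities for $\hat\pi$.

*Covering $z$.* The map $u\mapsto u^{\otimes q}$ is $q$-Lipschitz on $B$. The Sudakov–Fernique comparison and (2) thus give, for a standard Gaussian $g$,
$$\mathbb E\|Ag\|_\nu\le C\sqrt d\;\mathbb E_\nu|b(v)|\le Ck^{1-1/p}\sqrt{d\ln k}.$$
By the dual Sudakov inequality, the ball $|z|\le C\sqrt{\ln k/k}$ splits into at most $e^{Cdk}$ cells of diameter $k^{-1/p}\ln k$ in the seminorm $\|A\cdot\|_\nu$. Classify $F_\pi$ by $\hat\pi$ and the cell of $z$. □

The next lemma passes from an average over anchors to the worst anchor.

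**LEMMA 4.** *Let $\mathcal F$ be a family of maps from a finite set $W$ to a normed space, and let $H\ge1$. Suppose that, for every probability measure $\nu$ on $W$, the family splits into at most $e^H$ cells of diameter at most $\beta$ in $\mathbb E_\nu\|F(v)\|$. Then it splits into at most $\exp(CH\ln^2(2|W|))$ cells of diameter at most $200\beta$ in $\max_v\|F(v)\|$.*

PROOF. Let $s=\lceil800H\rceil$. For each $S\in W^s$, take the partition for the empirical measure of $S$, and choose one representative from each cell. Let $\mathcal G$ be the set of all these representatives, so that $|\mathcal G|\le|W|^se^H$.

Fix $F\in\mathcal F$, and put $\Delta_G(v)=\min\{1,\|F(v)-G(v)\|/(100\beta)\}$. On every sample $S$, the class $\{\Delta_G:G\in\mathcal G\}$ has an empirical $L^1$ cover of radius $0.01$ and size at most $e^H$. Symmetrization and the maximal inequality for finite classes give, for any $\nu$,
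$$\mathbb E_{S\sim\nu^s}\max_{G\in\mathcal G}\big(\mathbb E_\nu\Delta_G-\mathbb E_S\Delta_G\big)\le0.02+2\sqrt{2H/s}\le0.12.$$
Choose an $S$ for which the maximum is at most $0.12$. The representative $G$ of $F$ for this $S$ has $\mathbb E_S\Delta_G\le0.01$, and hence $\mathbb E_\nu\Delta_G\le1/4$.

By the minimax theorem, some distribution on $\mathcal G$ has $\mathbb E_G\Delta_G(v)\le1/4$ for every $v$. Draw $\lceil8\ln(2|W|)\rceil$ elements from it. By Hoeffding's inequality, with positive probability, more than half of them lie within $100\beta$ of $F$ at each $v\in W$. Classify $F$ by such a list. Two maps with the same list are within $200\beta$ of each other at every $v$. □

### 5.2 Expansion around Anchors

**LEMMA 5.** *Let $\varphi\in\mathcal L_{p,L}$ and $0<\beta\le1/2$. Then $K$ splits into at most $\exp\big(Cd\,\beta^{-p-4/L}\ln(1/\beta)\big)$ cells of diameter at most $C\beta\ln(1/\beta)$ in $\|\cdot\|_{\{\varphi\}}$. The constant depends only on $L$.*

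PROOF. Apply Lemma 3 with $\psi=1$, Schatten exponent $1$, $q=L$, $k=\lceil1/\beta\rceil$, and all signs replaced by $+1$. This splits $K$ into at most $\exp(Cd\beta^{-1}\ln(1/\beta))$ groups. Within a group, the functions $u\mapsto\mathbb E_\pi\langle x,u\rangle^L$ agree on $B$ up to $C\beta\ln(1/\beta)$.

Fix a group and a member $\pi_0$ of it. Since $L$ is even, $N(w)=(\mathbb E_{\pi_0}\langle x,w\rangle^L)^{1/L}$ is a seminorm, and $\mathbb EN(g)\le\sqrt L$. By the dual Sudakov inequality, $B$ has a $\beta^{1/L}$-net $W\subset B$ in this seminorm with
$$\ln|W|\le C\beta^{-2/L}.$$
These are the anchors of the group. For $w\in B$, let $v$ be a nearest anchor, and put $u=(w-v)/2\in B$. Every $\pi$ in the group has $\mathbb E_\pi\langle x,u\rangle^L\le C\beta\ln(1/\beta)$. Taylor's theorem therefore gives
$$\Big|\mathbb E_\pi[\varsigma\varphi(\langle x,w\rangle)]-\sum_{q<L}\frac{2^q}{q!}\,\mathbb E_\pi\big[\varsigma\,\varphi^{(q)}(\langle x,v\rangle)\langle x,u\rangle^q\big]\Big|\le C\beta\ln(1/\beta).$$
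The pair $(v,u)$ depends only on $w$ and the group.

For each $q<L$, apply Lemma 3 with $\psi=\varphi^{(q)}$ and $k=\lceil\beta^{-p}\rceil$, followed by Lemma 4. The $q$-th terms split into at most $\exp(Cd\beta^{-p-4/L}\ln(1/\beta))$ cells of diameter $C\beta\ln(1/\beta)$, uniformly on $W\times B$. Take the common refinement of these $L$ partitions within each group. □

### 5.3 Application to Classes of Losses

**THEOREM 2.** *For all $d\ge1$ and $b>0$, we have $e_{\mathcal L}(b)\le C(d/b)^\vartheta$ in each of the following cases, with $C$ depending only on $\mathcal L$ and $\vartheta$:*

1. *$\mathcal L=\mathcal L_{p,L}$ and $0<\vartheta<(L-1)/(pL+5)$;*
2. *$\mathcal L=\mathcal L_{\rm Lip}$ and $0<\vartheta<1/2$.*

PROOF. Since $e_{\mathcal L}\le1$, we may assume that $b/d$ is large.

(1) Let $P$ be the linear map that replaces a link by its Taylor polynomials of degree $L-1$ on $\lceil\beta^{-1/L}\rceil$ equal intervals. Then $\sup|\varphi-P\varphi|\le C\beta$ on $\mathcal L$, and $P\mathcal L$ spans a space of dimension $r\le C\beta^{-1/L}$.

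Choose $\varphi_1,\dots,\varphi_r\in\mathcal L$ whose images have at least half the supremal absolute determinant. By Cramer's rule, every $\varphi\in\mathcal L$ has $P\varphi=\sum_ic_iP\varphi_i$ with $|c_i|\le2$. Thus, for $\lambda\in2K$,
$$\|\lambda\|_{\mathcal L}\le2r\max_i\|\lambda\|_{\{\varphi_i\}}+Cr\beta.$$
Take the common refinement of the $r$ partitions from Lemma 5. It has at most $\exp(Cd\beta^{-p-5/L}\ln(1/\beta))$ cells, of diameter $C\beta^{1-1/L}\ln(1/\beta)$. Solving for $\beta$ in terms of $b/d$ gives the claim.

(2) Let $\hat\lambda$ be the signed empirical measure of $k$ draws from $\pi$. For $\varphi\in\mathcal L$, round its values on the grid of spacing $2^{-i}$ down to multiples of $2^{-i}$, and interpolate linearly. Call the result $\varphi_i$, and put $\varphi_{-1}=0$. Then $\sup|\varphi-\varphi_i|\le2^{1-i}$.

The increments $\varphi_i-\varphi_{i-1}$ are $2$-Lipschitz, are bounded by $C2^{-i}$, and range over at most $\exp(C2^i)$ functions. For each such function $\psi$, the variable $\|\lambda-\hat\lambda\|_{\{\psi\}}$ has mean at most $C/\sqrt k$ by (1). By the bounded differences inequality, it is subgaussian about its mean with parameter $C2^{-i}/\sqrt k$. The expected maximum over the level is therefore at most $C/\sqrt k$.

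Summing over $i\le\log_2k$ gives $\mathbb E\|\lambda-\hat\lambda\|_{\mathcal L}\le C\ln k/\sqrt k$. Rounding the sampled points to a $(1/k)$-net gives a cover of size $\exp(Cdk\ln k)$ and radius $C\ln k/\sqrt k$. □

## 6. OPTIMALITY OF THE EXPONENT

We now consider algorithms that know the link $\varphi$ and output an arbitrary function on $B$. The *error* of such an algorithm is the uniform distance between its output and $w\mapsto f_D(Rw)$. We say that *error $\Delta$ is unavoidable* if every $\epsilon$-differentially private algorithm, on some database, has error at least $\Delta$ with probability at least $1/2$. Constants in this section may depend on $\varphi$ and on the other fixed parameters.

### 6.1 From Singular Values to Packings

To handle nonsmooth links, we allow the link to be smoothed first.

**LEMMA 6.** *Fix $0<\rho<1$ and integers $1\le q<L$. Let $\psi=\varphi*\kappa$, where $\kappa$ is a probability measure on $[-(1-\rho)/4,\,(1-\rho)/4]$. Suppose that $\psi$ is $C^L$ on $|t|\le(1+\rho)/2$, with $|\psi^{(L)}|\le\Lambda$ there and $\Lambda\ge\sup|\varphi|$. Let $\sigma_j$ be the $j$-th singular value of $T_{\psi^{(q)}(\rho\,\cdot)}$ for a configuration in $\mathbb R^m$. If $j\le M$ and $d\ge2m+2$, then the error*
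$$c\,\Big(\frac{j\,\sigma_j}{M\,\Lambda^{q/L}}\Big)^{L/(L-q)}$$
*is unavoidable, where $c>0$ depends only on $\rho$ and $L$.*

PROOF. Assume $\sigma_j>0$, and put $a_x=\psi^{(q)}(\rho\langle x,\cdot\rangle)\in L^2(\nu)$.

*Choosing rows.* The principal minors of $TT^*$ of order $j$ sum to at least $\sigma_j^{2j}$. The products of $j$ distinct weights $\mu(x)$ sum to at most $1/j!$. Hence some $a_{x_1},\dots,a_{x_j}$ have Gram determinant at least $j!\,\sigma_j^{2j}\ge(j\sigma_j^2/e)^j$.

*A packing.* Let $d'=\lfloor d/2\rfloor\ge2$. Consider the linear map
$$(z_1,\dots,z_j)\mapsto\sum_ia_{x_i}z_i\in L^2(\nu;\mathbb R^{d'})$$
on the cube $[-1/\sqrt{d'},1/\sqrt{d'}]^{jd'}$, where every $|z_i|\le1$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So the image of the cube has at least the volume of a $jd'$-dimensional ball of radius
$$\sqrt{j/e}\;\sigma_j\sqrt{2j/(\pi e)}>e\cdot j\sigma_j/10.$$
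A maximal separated set thus contains at least $e^{jd'}$ sequences whose images are pairwise at least $j\sigma_j/10$ apart. For any two of them, some $v$ in the support of $\nu$ and some unit vector $u\in\mathbb R^{d'}$ satisfy
$$\Big|\sum_ia_{x_i}(v)\,\langle z_i-z_i',u\rangle\Big|\ge j\sigma_j/10.\tag{3}$$

*The databases.* Put $\delta=\sqrt{(1-\rho)/2}$ and $b=\lfloor d'/(2\epsilon)\rfloor$. Then $jb\le n$ and $b/n\ge1/(12M)$. To each sequence, assign the database with $b$ copies of each tuple $(\sqrt\rho\,x_i,\ \delta,\ \delta z_i)$ and with all other tuples zero. These tuples lie in $B$ after padding with zero coordinates.

*Separation.* Let $g$ be the difference of the objectives of two such databases, as a function on $B$, and let $\|g\|$ be its uniform norm. For $|y|,|y'|\le\delta/2$, define
$$G(y,y')=\int g\big(\sqrt\rho\,v,\ y-t/\delta,\ y'u\big)\,d\kappa(t).$$
The argument of $g$ lies in $B$, so $|G|\le\|g\|$. Moreover, $G$ is the same difference of objectives with $\psi$ in place of $\varphi$. Its derivatives of order $L$ are therefore at most $C\Lambda$, and (3) gives
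$$|\partial_y^{q-1}\partial_{y'}G(0,0)|\ge c\,j\sigma_j/M.$$
On a square of half-side $r\le\delta/2$, the Taylor polynomial of $G$ of degree $L-1$ is bounded by $\|g\|+C\Lambda r^L$. All norms on these polynomials are equivalent, so
$$r^q\,|\partial_y^{q-1}\partial_{y'}G(0,0)|\le C(\|g\|+\Lambda r^L).$$
Taking $r=(\delta/2)(\|g\|/(2\Lambda))^{1/L}$ shows that $\|g\|\ge2\Delta$, where $\Delta$ is the quantity in the statement.

*Privacy.* Suppose that an algorithm has error below $\Delta$ with probability above $1/2$ on each of these databases. The corresponding events are disjoint, and any two of the databases differ in at most $jb$ tuples. Group privacy gives $1\ge\frac12e^{jd'-\epsilon jb}\ge\frac12e^{jd'/2}>1$, a contradiction. □

### 6.2 Reducing the Dimension

Definition 2 allows configurations of any dimension. The next lemma shows that a small dimension suffices. Write $\|T\|_{(j)}=\sigma_1+\dots+\sigma_j$, which is a norm.

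**LEMMA 7.** *Let $\psi\in C^\infty[-1,1]$, $0<a<1$ and $\gamma>0$, and let $j$ be sufficiently large. If a configuration has $\|T_{\psi(a\,\cdot)}\|_{(j)}=S\ge1$, then some configuration of dimension at most $j^\gamma$ has $\|T_\psi\|_{(j)}\ge cS$.*

PROOF. Extend $\psi$ to a smooth function of compact support, and fix an integer $A>1/\gamma$. Let $G_m$ have $m$ rows and independent $N(0,1/m)$ entries. Map each point $x$ to the projection $x^{(m)}$ of $\sqrt a\,G_mx$ onto the unit ball. The projection moves the point with probability at most $e^{-cm}$.

The variable $Z=a\langle G_mx,G_mw\rangle$ is an average of $m$ i.i.d. variables with mean $t=a\langle x,w\rangle$ and uniformly bounded moments. For $i\ge1$, its $i$-th central moment is a polynomial in $1/m$ of degree below $i$, with no constant term. Taylor's theorem gives, uniformly in $x$ and $w$,
$$\mathbb E\,\psi(\langle x^{(m)},w^{(m)}\rangle)=\psi(t)+\sum_{i=1}^{2A-1}\frac{h_i(x,w)}{m^i}+O(m^{-A}),$$
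with $h_i$ independent of $m$. Choose $c_1,\dots,c_{2A}$ with $\sum_rc_r=1$ and $\sum_rc_rr^{-i}=0$ for $1\le i<2A$. Then
$$\psi(t)=\sum_rc_r\,\mathbb E\,\psi(\langle x^{(rm)},w^{(rm)}\rangle)+O(m^{-A}).$$
Take $m=\lfloor j^\gamma/(2A)\rfloor$. The error matrix has Frobenius norm $O(m^{-A})$, so its $\|\cdot\|_{(j)}$ norm is $O(\sqrt j\,m^{-A})=o(1)$. By the triangle and Jensen inequalities, some $r$ and some value of $G_{rm}$ give the required configuration. Merging coincident points does not change the nonzero singular values. □

### 6.3 The Lower Bound

**THEOREM 3.** *Let $\ell$ be a loss that is not constant on $(-R,R)$, and let $\gamma,\eta>0$. There are infinitely many integers $j$ such that, whenever $j\le\epsilon n/d\le2j$ and $d\ge j^\gamma$, the error*
$$(d/\epsilon n)^{\theta_\ell(R-)+\eta}$$
*is unavoidable. Hence, for all but countably many such $R$, the exponent in Theorem 1 is the best possible.*

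PROOF. Write $\theta=\theta_\ell(R-)$. In each case below, $L$ is taken large in terms of $\eta$ and $q$, and constants are absorbed by taking $j$ large.

*Case 1: $\varphi$ is $C^\infty$ on $(-1,1)$ and $\theta=1$.* Choose $t_0$ with $\varphi'(t_0)\ne0$, and $\rho\in(|t_0|,1)$. Take a configuration of two point masses with inner product $t_0/\rho$. Lemma 6, with $\kappa=\delta_0$, $q=1$ and the first singular value, shows that the error $cM^{-L/(L-1)}$ is unavoidable.

*Case 2: $\varphi$ is $C^\infty$ on $(-1,1)$ and $\theta<1$.* Choose $\rho_0<\rho<1$ and $1<p_0<p<2$ with
$$\theta_\ell(\rho_0R)<1/p<1/p_0<\theta+\eta/2.$$
Then $[\varphi^{(q)}(\rho_0\,\cdot)]_p=\infty$ for some $q$, and by Lemma 1 we may take $q\ge1$. The singular values are uniformly bounded, and $\sum_jj^{-p/p_0}<\infty$. So for infinitely many $j$, some configuration has $\sigma_j\ge j^{-1/p_0}$, and hence $\|T\|_{(j)}\ge j^{1-1/p_0}$.

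Lemma 7 gives a configuration for $\varphi^{(q)}(\rho\,\cdot)$ of dimension at most $j^{\gamma/2}$ with $\|T\|_{(j)}\ge cj^{1-1/p_0}$. Some $i\le j$ then has $i\sigma_i\ge cj^{1-1/p_0}/\ln j$. Lemma 6, with $\kappa=\delta_0$, shows that the error $c(j^{-1/p_0}/\ln j)^{L/(L-q)}$ is unavoidable.

*Case 3: $\varphi$ is not $C^\infty$ on $(-1,1)$.* Since $\theta\ge1/2$, it suffices to prove the bound with exponent $1/2+\eta$. The bounded function $\varphi'$ is not smooth. So there are $\rho<1$, a real $\chi\in C_c^\infty(-\rho,\rho)$, an integer $A\ge1$, and arbitrarily large $s$ with
$$\Big|\int\varphi'(t)\chi(t)e^{-ist}\,dt\Big|\ge s^{-A}.$$
Let $\psi$ be the convolution of $\varphi$ with a fixed smooth probability density, rescaled to width $h=s^{-A-2}$. Then $|\psi-\varphi|\le Ch$, $|\psi'|\le C$ and $|\psi^{(L)}|\le Ch^{-L}$. Integrating by parts shows that the integral above is at least $s^{-A}/2$ when $\varphi'$ is replaced by $\psi'$.

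We first find a large finite difference of $\psi'$. Let $\tau=\pi/s$ and $k=\lceil Q\ln s\rceil$, where $Q$ is a large constant. Let $S$ be the shift by $\tau$, and put
$$V=\Big(\frac{\mathrm{Id}+S}2\Big)^k,\qquad\xi=\sum_{i=0}^{A+1}(\mathrm{Id}-V)^i\chi.$$
The function $\xi$ is bounded independently of $s$, and is supported within $o(1)$ of the support of $\chi$. It satisfies
$$V\xi=\chi-(\mathrm{Id}-V)^{A+2}\chi=\chi+O\big((k\tau)^{A+2}\big).$$
Since $e^{-is\tau}=-1$, we have $(\mathrm{Id}-S)^k(\xi e^{-ist})=2^ke^{-ist}\,V\xi$. Integrate this identity against $\psi'$, and move the differences onto $\psi'$. We obtain a point $t_0$ in the support of $\xi$ with
$$\Big|\sum_{i=0}^k(-1)^i\binom ki\psi'(t_0-i\tau)\Big|\ge c\,2^ks^{-A}.\tag{4}$$

Now let $x,w$ be uniform on $\{\pm1\}^{2k}/\sqrt{2k}$. They differ in $N=k(1-\langle x,w\rangle)$ coordinates. Consider the kernel $\psi'(t_0-\tau N/2)$. Its argument has the form $a_0+a_1\langle x,w\rangle$ with $|a_0|+a_1\le\rho$ for large $s$. After rescaling the points and appending a constant coordinate, it is therefore the kernel $\psi'(\rho\langle x,w\rangle)$ of a configuration in $\mathbb R^{2k+1}$.

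The Walsh characters diagonalize this matrix. Those of degree $k$ weight $N$ according to the generating function
$$\Big(\frac{1-y}2\Big)^k\Big(\frac{1+y}2\Big)^k=4^{-k}(1-y^2)^k.$$
Their eigenvalue is thus $4^{-k}$ times the sum in (4), with multiplicity $j=\binom{2k}k\ge4^k/(2k+1)$. Hence
$$\sigma_j\ge c\,\big(j(2k+1)\big)^{-1/2}s^{-A}.$$
Lemma 6, with $q=1$ and $\Lambda=Ch^{-L}$, shows that the error $c(h\sigma_j)^{L/(L-1)}$ is unavoidable. For large $s$ we have $s\le j^{1/Q}$ and $k\le\ln j$. Taking $Q$ and $L$ large completes the proof. □

## 7. CASE STUDIES

### 7.1 The Role of Analyticity

**LEMMA 8.** *If $\ell$ extends analytically to a complex disc of radius greater than $R$ about $0$, then $\theta_\ell(R)=1$. If $\ell$ is real-analytic on a neighborhood of $[-R,R]$, then $\theta_\ell(R)>1/2$.*

PROOF. Lemma 1 gives $[t^r]_1\le1$. In the first case, every derivative of $\varphi$ has absolutely summable Taylor coefficients, which proves the claim.

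In the second case, the Chebyshev coefficients of $\varphi^{(q)}$ are at most $C_qe^{-cr}$, with $c>0$ independent of $q$. The $r$-th Chebyshev polynomial $P_r$ has $[P_r]_1\le(1+\sqrt2)^r$ and $[P_r]_2\le1$. Hölder's inequality gives $[P_r]_p\le(1+\sqrt2)^{r(2/p-1)}$. The series therefore converges in $[\cdot]_p$ for some $p<2$ independent of $q$. □

So the squared and exponential losses have exponent $1$ at every radius, and the probit, Cauchy and pseudo-Huber losses have exponent above $1/2$ at every radius. The hinge, squared hinge and Huber losses have exponent exactly $1/2$ when a breakpoint lies in $(-R,R)$, and Theorem 3 shows that this is optimal.

### 7.2 Logistic Regression

The logistic loss shows that exponents strictly between $1/2$ and $1$ occur.

**LEMMA 9.** *Let $\ell(t)=\ln(1+e^t)$ and $1<p\le2$.*

1. *If $m_p:=\max_{0\le y\le1}\dfrac{y^{p-1}-y}{1+y^p}<\dfrac\pi R$, then $\theta_\ell(R)\ge1/p$.*
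2. *If $\dfrac{\ln(\cos^p\tau+\sin^p\tau)}{p\tau}>\dfrac\pi R$ for some $\tau\in(0,\pi/2)$, then $\theta_\ell(R-)\le1/p$.*

PROOF. The characteristic function of the logistic distribution gives
$$\varphi''(t)=\int\kappa(s)e^{ist}\,ds,\qquad\kappa(s)=\frac s{2\sinh(\pi s/R)}>0.$$

(1) Fix a configuration, and pad $\Psi(s)=T_{e^{is\cdot}}$ with zeros to make it square. With $X_j,W_j$ as in Lemma 1, we have $\Psi'=i\sum_jX_j\Psi W_j$, where $\sum_jX_j^2\preceq\mathrm{Id}$ and $\sum_jW_j^2\preceq\mathrm{Id}$. Express $X_j$ and $W_j$ in the left and right singular bases of $\Psi$, and put $\Gamma_{ab}=\operatorname{Im}\sum_j(X_j)_{ab}(W_j)_{ba}$. The matrix $\Gamma$ is antisymmetric, and $\sum_b|\Gamma_{ab}|\le1$ by Cauchy–Schwarz. Therefore
$$\Big|\frac d{ds}\|\Psi\|_p^p\Big|=p\,\Big|\sum_{a<b}(\sigma_a^{p-1}\sigma_b-\sigma_b^{p-1}\sigma_a)\Gamma_{ab}\Big|\le p\,m_p\sum_{a<b}(\sigma_a^p+\sigma_b^p)|\Gamma_{ab}|\le p\,m_p\|\Psi\|_p^p.$$
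As $\|\Psi(0)\|_p=1$, this gives $[e^{is\cdot}]_p\le e^{m_p|s|}$. Hence $[\varphi^{(q)}]_p\le\int|s|^{q-2}\kappa(s)e^{m_p|s|}\,ds<\infty$ for $q\ge2$. Lemma 1 covers $q=0,1$.

(2) Take $\mu=\nu$ uniform on $\{\pm1\}^m/\sqrt m$, with $m$ even. For even $k$, the matrix $T_{\varphi''}$ has an eigenvalue of multiplicity $\binom mk$ and modulus
$$\int\kappa(s)\cos^{m-k}(s/m)\sin^k(s/m)\,ds.$$
The integrand is nonnegative, so we may restrict the integral to $|s-\tau m|\le1$. Choosing the best $k$ gives
$$\|T_{\varphi''}\|_p\ge(\cos^p\tau+\sin^p\tau)^{m/p}\,e^{-\pi\tau m/R-o(m)}\longrightarrow\infty.$$
Thus $\theta_\ell(R)\le1/p$. The hypothesis is a strict inequality, so the same holds at slightly smaller radii. □

Since $m_p<1$ for $p>1$, the exponent is $1$ for $R\le\pi$. Letting $p\downarrow1$ and then $\tau\downarrow0$ in the second part shows that it is below $1$ for $R>\pi$. Table 1 lists numerical values of the two bounds, rounded outward.

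| $R$ | $\le\pi$ | $4$ | $5$ | $10$ | $20$ |
|---|---|---|---|---|---|
| $\theta_\ell(R)$ at least | 1 | 0.95 | 0.89 | 0.72 | 0.61 |
| $\theta_\ell(R)$ at most | 1 | 0.96 | 0.91 | 0.75 | 0.64 |

**Table 1: The exponent of the logistic loss**

## 8. CONCLUSION AND FUTURE WORK

We have shown that one $\epsilon$-differentially private synthetic database approximates the objectives of all locally Lipschitz regression losses, with an error governed by $d/(\epsilon n)$ alone. For each loss, and outside a countable set of radii, its exponent is the best possible. Thus the curator loses nothing in the exponent by not knowing the analyst's loss.

Several questions remain. First, our bounds match only up to factors $M^\eta$, and the lower bound is proved along an infinite sequence of values of $M$. Second, Algorithm 1 searches over exponentially large covers, and we do not know which exponents are attainable in polynomial time. Third, we have no closed form for intermediate values of $\theta_\ell(R)$. Finally, it would be interesting to know whether $(\epsilon,\delta)$-privacy gives the same exponents with $\sqrt d$ in place of $d$.
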